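# Optimal Trade-Off Between Storage and Product Accuracy in Transpose-Free Span Methods for Large Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix-free Newton methods solve nonsymmetric linear systems using matrix-vector products with a relative error $u$. We determine how many vectors such a solver must store if it forms all its vectors as linear combinations of the right-hand side and earlier products. Let the matrix have condition number at most $\kappa\ge 8$. Let it differ from a multiple of the identity by a matrix of rank at most $k$ and a term of relative size $\kappa^{-C}$, and let $\ln(1/u)\ge C\ln(k\kappa)$. Here $C$ is an absolute constant, and taking $k$ equal to the dimension imposes no structure. We prove that

$$\Theta\left(1+\frac{k\ln\kappa}{\ln(1/u)}\right)$$

stored vectors are necessary and sufficient to halve the residual with $O(k)$ products, when the product errors are worst-case and all other arithmetic is exact. Sufficiency is shown by a new randomized algorithm, which also keeps $O(k^5)$ scalars. With only $k\ln\kappa/(M\ln(1/u))$ vectors and $M$ large, $k\exp(\Omega(\sqrt M))$ products are needed. The algorithm yields a globally convergent Armijo-type method for nonlinear systems whose Jacobian matrices are Lipschitz continuous and satisfy these assumptions.

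**Keywords**

Nonlinear equations, matrix-free Newton methods, nonsymmetric linear systems, transpose-free methods, inexact products, limited memory, lower bounds

**AMS classification.** 65F10, 65H10, 68Q25

## 1 Introduction

Consider a system $f(x)=0$, where $f:\mathcal R^n\to\mathcal R^n$ has the Jacobian matrix $J(x)$. A matrix-free descent method finds its direction by solving $J(x)s=-f(x)$ approximately, with each product $J(x)v$ replaced by

$$\frac{f(x+\delta v/\|v\|)-f(x)}{\delta/\|v\|}. \tag{1.1}$$

These products are inexact, and products with the transpose are unavailable. After scaling, the task is to find $s$ such that

$$\|b-As\|\le\tfrac12\|b\|. \tag{1.2}$$

Unmarked norms are Euclidean or spectral, and $C$ denotes absolute constants. We use the following assumptions, in which $\gamma$ is an absolute constant fixed in Section 3.

**A1:** *$\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, where $\kappa\ge8$.*

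**A2:** *For some real $\sigma$, at most $k$ singular values of $A-\sigma I$ exceed $\kappa^{-48\gamma}$, where $1\le k\le n$.*

**A3:** *The computed product $w$ of $A$ with a vector $v$ satisfies $\|w-Av\|\le u\|v\|$, where $0<u<1$.*

We write $L=\ln(1/u)$. Assumption A2 always holds with $k=n$. The case $k\ll n$ describes, for example, fine discretizations of a compact perturbation of the identity. A fixed preconditioner is regarded as a part of $A$.

Lukšan and Vlček [12] set GMRES aside because of its storage. They chose a smoothed CGS method, whose finite termination is conditional on the absence of breakdown and of harmful rounding errors. This leaves a basic question. How much storage is needed for a guarantee like that of GMRES, namely (1.2) after $O(k)$ products, when the products are inexact? A cyclic shift of order $k$ shows that a Krylov method can need $k-1$ products even with unlimited storage.

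Earlier work treats parts of this question. Faber and Manteuffel [6] exclude optimal short recurrences for general matrices, but not other short recurrences. Inexact products are analyzed in [2] and [19]. The lower bounds of [4] and [16] do not involve storage and cannot exceed $n$ products. Greenbaum [7] relates the perturbed conjugate gradient method to matrices with tiny clusters of eigenvalues, and Musco, Musco and Sidford [13] bound from below the degree of polynomials that are small on such clusters.

The closest positive results we know are those of Peng and Vempala [18] and Nie [17], where a larger block in a block Krylov method permits a shorter word length. Their analysis needs a symmetric matrix with separated eigenvalues, obtained from the normal equations by a random perturbation. The recent algorithm of Kelner [11] needs no transpose, but it uses exact integer products.

We answer the question for span methods, which are defined in Section 2 together with a new algorithm. Section 3 proves that $O(1+k\ln\kappa/L)$ vectors and $O(k^5)$ scalars suffice if A1–A3 hold and $L\ge C\ln(k\kappa)$. Section 4 proves that this number of vectors is optimal for $O(k)$ products under worst-case errors. Section 5 applies the algorithm to nonlinear equations and states the limits of the results.

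## 2 Span methods

**Definition 1** *A span method with storage $m$ generates subspaces $V_t\subset\mathcal R^n$, $t\ge0$, as follows:*

*S1: $V_0=\mathrm{span}\{b\}$. Every $V_t$ contains $b$ and has dimension at most $m$.*

*S2: The method selects $v_t\in V_t$, receives a product $w_t$ satisfying A3, and selects $V_{t+1}\subset V_t+\mathrm{span}\{w_t\}$.*

*S3: A result returned after $t$ products belongs to $V_t$.*

The selections may follow any rule, may be random, and may use any number of scalars. The error in $w_t$ may depend on all subspaces and vectors formed so far, but not otherwise on the random numbers of the method. All operations other than the products are exact.

The definition covers restarted and truncated GMRES, CGS and its smoothed versions, BiCGSTAB and IDR. It also covers BiCG and QMR, where the transpose affects only the coefficients.

Our algorithm stores a few vectors $z_1,\ldots,z_j$, called seeds. Put $B=A/\kappa$ and

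$$Z=[z_1,\ldots,z_j],\qquad K=[Z,BZ,\ldots,B^{D-1}Z],$$

with $D$ given below. For a coefficient vector $c$ with blocks $c_0,\ldots,c_{D-1}\in\mathcal R^j$, Horner's scheme evaluates $Kc$ by setting $h:=Zc_{D-1}$ and then $h:=Zc_i+Bh$ for $i=D-2,\ldots,0$. We denote by $H(c)$ its result when the products are inexact.

Vectors that are not stored are represented by short sketches. We use the following result of [15]. Given $r\ge1$ and $0<\pi<1$, there is a random matrix $S$ with $n$ columns, $O(r^2/\pi)$ rows and one nonzero entry per column, described by $O(\log(nr/\pi))$ bits, such that for any fixed subspace of dimension at most $r$,

$$\tfrac23\|v\|\le\|Sv\|\le\tfrac43\|v\| \tag{2.1}$$

holds on that subspace with probability at least $1-\pi$.

**Algorithm 1**

**Data:** $k$, $\kappa$, $u$ and $b$ with $\|b\|=1$. Set

$$d=\min\left\{\left\lfloor\frac{L}{5\gamma\ln\kappa}\right\rfloor,100k\right\},\quad D=5\gamma d,\quad \varepsilon=\kappa^{-\gamma d},\quad \bar j=\left\lfloor\frac{16k}{d}\right\rfloor+2 .$$

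**Step 1: Initiation.** Draw independent matrices $S_1,\ldots,S_{\bar j}$ as above, with $r=\bar j(D+1)$ and $\pi=1/(8\bar j)$. Set $z_1:=b$ and $j:=1$.

**Step 2: Chain.** Set $y_{j,0}:=z_j$. For $0\le i<D$, let $y_{j,i+1}$ be the computed product of $A$ with $y_{j,i}$, divided by $\kappa$. Record $S_ly_{j,i}$ for $0\le i\le D$ and $j\le l\le\bar j$, and discard each vector other than the seed after use. Denote by $\hat K$ and $\hat K_+$ the matrices with columns $y_{l,i}$ and $\kappa y_{l,i+1}$ respectively, $1\le l\le j$, $0\le i<D$, ordered as in $K$. Only their sketches are available.

**Step 3: Test on convergence.** Find the vector $c$ minimizing

$$\|S_j(b-\hat K_+c)\|^2+\varepsilon^6\|c\|^2 .$$

If the minimum is at most $1/16$, return $s:=H(c)$.

**Step 4: New seed.** Set $\Gamma:=(S_j\hat K)^T(S_j\hat K)+\varepsilon^6I$. Draw $g$ uniformly from the unit ball of $\mathcal R^{jD}$ and set $z_{j+1}:=H(\Gamma^{-1/2}g)$. If $j=\bar j$, stop with failure. Otherwise set $j:=j+1$ and go to Step 2.

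Sketched least squares problems over a nonorthogonal Krylov basis appear in [14], and regeneration of a discarded basis appears in [8]. The additional ingredient is Step 4, which stores a random vector from the numerical column space of $K$. We shall show that each such vector increases a regularized volume by a large factor until the system is solved.

## 3 Convergence of the algorithm

Throughout this section A1–A3 hold and $L\ge505\gamma\ln(k\kappa)$. Then

$$d\ge100,\qquad k\le\kappa^d,\qquad u\le\kappa^{-D}=\varepsilon^5 .$$

We write $a\lesssim a'$ if $a\le(\gamma\kappa^d)^Ca'$ with an absolute exponent $C$ that does not depend on $\gamma$. For instance, $2^d\lesssim1$ and $\bar jD\lesssim1$. Only finitely many exponents occur below. Since $\gamma\kappa^d\le(\kappa^d)^{1+\log_2\gamma}$, we can fix the integer $\gamma$ so large that all the factors $(\gamma\kappa^d)^C$ are at most $\varepsilon^{-1/4}$.

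The first lemma is a quantitative form of Kaplansky's theorem on locally algebraic operators [10]. Its bound does not depend on the dimension. The cancellation in its proof is the familiar vanishing property of the top double Schubert polynomial.

**Lemma 1** *Let a finite-dimensional real space $X$ carry two Euclidean norms $\|\cdot\|_+$ and $\|\cdot\|_-$, and let $B:X\to X$ be a contraction in each. Suppose that for every real polynomial $p$ of degree at most $2d-2$ whose largest coefficient has modulus $1$, some $y$ with $\|y\|_+\le1$ satisfies $\|p(B)y\|_-\ge\eta$. Then some $y$ with $\|y\|_+\le1$ satisfies*

$$\mathrm{vol}_-(y,By,\ldots,B^{d-1}y)\ge\left(\frac{\eta}{2^dd^2}\right)^d ,$$

*where $\mathrm{vol}_-$ is the square root of the Gram determinant for $\|\cdot\|_-$.*

**Proof** Let $v^\star$ be the maximum of this volume over $\|y\|_+\le1$. Give $X^{\otimes d}$ the Euclidean norm induced by $\|\cdot\|_-$, and let $B_i$ act as $B$ on the $i$-th factor. The $B_i$ are commuting contractions. Put $\mathcal V=\prod_{i<l}(B_i-B_l)$. The Vandermonde expansion gives

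$$\|\mathcal V\,y^{\otimes d}\|=\sqrt{d!}\;\mathrm{vol}_-(y,By,\ldots,B^{d-1}y).$$

Let $\|y_i\|_+\le1$, $1\le i\le d$. For a permutation $\pi$, let $y_\pi$ be the tensor product having $y_l$ in position $\pi(l)$, and put $\mathrm{Sym}(y_1,\ldots,y_d)=\sum_\pi y_\pi$. This tensor is the average of $\xi_1\cdots\xi_d(\sum_i\xi_iy_i)^{\otimes d}$ over all signs $\xi_i=\pm1$. Hence

$$\|\mathcal V\,\mathrm{Sym}(y_1,\ldots,y_d)\|\le d^d\sqrt{d!}\;v^\star . \tag{3.1}$$

Expand $\prod_{i<l}(x_i-t_l)$ into $2^{d(d-1)/2}$ terms $\pm x^\alpha t^\beta$. Summing over these terms, we get

$$\sum\pm B_1^{\alpha_1}\cdots B_d^{\alpha_d}\,\mathrm{Sym}(B^{\beta_1}y_1,\ldots,B^{\beta_d}y_d)=\sum_\pi\prod_{i<l}(B_i-B_{\pi(l)})\,y_\pi .$$

Every permutation other than the identity has $\pi(l)<l$ for some $l$, so its product vanishes. The right-hand side is therefore $\mathcal V(y_1\otimes\cdots\otimes y_d)$. Applying $\mathcal V$ and using (3.1), we obtain

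$$\|\mathcal V^2(y_1\otimes\cdots\otimes y_d)\|\le2^{d(d-1)/2}d^d\sqrt{d!}\;v^\star\le(2^dd^2)^d\,v^\star . \tag{3.2}$$

The polynomial $\prod_{i<l}(x_i-x_l)^2$ has degree $2d-2$ in each variable and has a coefficient equal to $1$. This coefficient is extracted by a tensor product of $d$ coefficient functionals. Replace these functionals, one at a time, by functionals

$$p\mapsto\langle f_i,p(B)y_i\rangle_-,\qquad\|f_i\|_-\le1,\quad\|y_i\|_+\le1 .$$

At each replacement, the other $d-1$ functionals leave a polynomial in one variable, and the current value is one of its coefficients. By the hypothesis, we can choose $f_i$ and $y_i$ so that the modulus of the new value is at least $\eta$ times that of the old one. After $d$ replacements, the left-hand side of (3.2) is seen to be at least $\eta^d$. □

For the next two lemmas, let $z_1=b,z_2,\ldots,z_j$ be any vectors of norm at most $2$, with $j\le\bar j+1$. Define

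$$G=\sum_{i=0}^\infty B^iZZ^T(B^T)^i=ZZ^T+BGB^T . \tag{3.3}$$

Then $\|G\|\lesssim1$, and the range $X$ of $G$ is invariant under $B$. For $y\in X$ put $\|y\|_G^2=y^TG^\dagger y$, where $G^\dagger$ is the pseudoinverse, and

$$\|y\|_+^2=\|y\|^2+\varepsilon^6\|y\|_G^2,\qquad\|y\|_-^2=y^T(I+\varepsilon^{-2}G)^{-1}y .$$

Since $BB^T\preceq I$ and $BGB^T\preceq G$, the matrix $B$ is a contraction on $X$ in both norms.

The number $\|y\|_G$ is the least norm of a coefficient sequence representing $y$ by the columns of $[Z,BZ,B^2Z,\ldots]$. Truncating this sequence, we see that for each $y\in X$ there is a vector $c$ with

$$\|c\|\le\|y\|_G,\qquad\|y-Kc\|\lesssim\varepsilon^5\|y\|_G . \tag{3.4}$$

We now show that if the hypothesis of Lemma 1 fails, then the seeds already determine an approximate solution. The proof imitates the classical trace formula for the index of a Fredholm operator. It needs no information on eigenvalue gaps or eigenvectors of $A$.

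**Lemma 2** *Let $p$ be a real polynomial of degree at most $2d-2$ whose largest coefficient has modulus $1$, and suppose that $\|p(B)y\|_-\le\varepsilon^{1/2}\|y\|_+$ for all $y\in X$. Then there is $s\in X$ with $\|s\|_G\le2\kappa\varepsilon^{-2}$ and $\|b-As\|\le1/6$.*

**Proof** (a) Let $P_i$, $i=1,2,3$, be the spectral projector of $G$ for the eigenvalues that are at least $\varepsilon^{2i}$. Since $\|G-KK^T\|\lesssim\varepsilon^{10}$, we have $\operatorname{rank}P_2\le jD\lesssim1$.

For a polynomial $q$, let $|q|_1$ be the sum of the moduli of its coefficients. Then $q(B)Gq(B)^T\preceq|q|_1^2G$. Together with $P_i\preceq\varepsilon^{-2i}G$ and $bb^T\preceq G$, this gives

$$\|(I-P_{i+1})q(B)P_i\|\le|q|_1\varepsilon\quad(i=1,2),\qquad\|(I-P_1)b\|\le\varepsilon . \tag{3.5}$$

Moreover, $\|y\|_+\le\sqrt2\|y\|$ on the range of $P_3$, and $\|(I-P_1)y\|\le\sqrt2\|y\|_-$ on $X$. Therefore

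$$\|(I-P_1)p(B)P_3\|\le2\varepsilon^{1/2}. \tag{3.6}$$

Lagrange interpolation at $2d-1$ equally spaced points of $[0,1/(16\kappa^2)]$ shows that one of them, say $\tau$, satisfies $|p(\tau)|\ge(64e\kappa^2)^{-(2d-2)}$. Put

$$B_0=B-\tau I,\qquad F=p(B)/p(\tau)=I-B_0\,q(B),$$

which defines a polynomial $q$ with $|q|_1\lesssim1$. Note that $\|B_0^{-1}\|\le2\kappa^2$ and that $F$ commutes with $B_0$.

Let $\Pi$ be the orthogonal projector onto the range of $B_0P_2$, and put $N=I-\Pi$ and $E=B_0^{-1}\Pi$. Then

$$E=P_2E,\qquad\Pi=B_0P_2E,\qquad EB_0P_2=P_2,\qquad NB_0P_2=0 . \tag{3.7}$$

All these matrices have norms $\lesssim1$.

(b) Write $\approx$ for equality up to an error $\lesssim\varepsilon^{1/2}$. By (3.6), $FP_i\approx P_1FP_i$ for $i=1,2,3$. By (3.5) and (3.7), $\Pi\approx P_3\Pi$, and hence $F\Pi\approx P_1F\Pi$. Thus the matrix

$$Y=FNP_1=FP_1-F\Pi P_1$$

satisfies $Y\approx P_1Y$. Next,

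$$NF\Pi=NB_0FP_2E\approx NB_0P_1FP_2E=0,$$

$$NFP_1=NP_1-NB_0q(B)P_1\approx NP_1-NB_0P_2q(B)P_1=NP_1 .$$

Consequently,

$$NY\approx NP_1,\qquad Y^2=FNP_1Y\approx FNY\approx Y . \tag{3.8}$$

In the following chain each error matrix has rank $\lesssim1$, so its trace is $\approx0$:

$$\begin{aligned}\operatorname{tr}(F\Pi P_1)&=\operatorname{tr}(P_1F\Pi)\approx\operatorname{tr}(F\Pi)=\operatorname{tr}(EB_0FP_2)\\&\approx\operatorname{tr}(EB_0P_1FP_2)=\operatorname{tr}(P_1FP_2)=\operatorname{tr}(FP_1).\end{aligned}$$

Hence $\operatorname{tr}Y\approx0$.

(c) Put $\vartheta=\|Y^2-Y\|\lesssim\varepsilon^{1/2}$. Each eigenvalue of $Y$ lies within $2\vartheta$ of $0$ or $1$, and at most $jD$ eigenvalues are nonzero. The number of eigenvalues near $1$ is thus at most $|\operatorname{tr}Y|+2\vartheta jD<1$. It follows that $(\zeta I-Y)^{-1}$ is analytic for $|\zeta-1|\le1/2$. On the boundary of this disc, $|\zeta(\zeta-1)|\ge1/4$, and the identity

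$$(\zeta I-Y)\big((\zeta-1)I+Y\big)=\zeta(\zeta-1)I+Y-Y^2$$

gives $\|(\zeta I-Y)^{-1}\|\le8(1+\|Y\|)$. By the maximum principle, $\|(I-Y)^{-1}\|\lesssim1$. Therefore $Y=(I-Y)^{-1}(Y-Y^2)\approx0$.

Now (3.8) and (3.5) give $Nb\approx0$. The vector $s=Eb/\kappa$ lies in the range of $P_2$ and has norm at most $2\kappa$, so $\|s\|_G\le2\kappa\varepsilon^{-2}$. Finally, $b-As=Nb-\tau Eb$ and $\|\tau Eb\|\le1/8$. □

Progress will be measured by $\Phi_j=\ln\det(I+\varepsilon^{-2}G)$.

**Lemma 3** *We have $\Phi_j\le(4k+jd/4)\ln(1/\varepsilon)$.*

**Proof** If $k<n$, then A2 implies $|\sigma|\le2$. If $k=n$, we take $\sigma=0$. The matrix $T=2(A-\sigma I)/\kappa$ has norm at most $1$, and at most $k$ of its singular values exceed $\theta=\kappa^{-48\gamma}=\varepsilon^{48/d}$. Since $B=(\sigma/\kappa)I+T/2$, we have $BGB^T\preceq\frac12G+\frac12TGT^T$. Thus (3.3) gives

$$G\preceq2ZZ^T+TGT^T .$$

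Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G$, so that $\mu_1\le1/\varepsilon$. Let $i\ge0$ and $r=k+i$, with $r+j\le n$. By Weyl's inequality, $\mu_{l+j}$ is at most the $l$-th eigenvalue of $TGT^T$. By Horn's inequality [9], the product of the $r$ largest singular values is submultiplicative. Applying this to $TG^{1/2}$, we get

$$\prod_{l=1}^r\mu_{l+j}\le\theta^{2i}\prod_{l=1}^r\mu_l .$$

If $\mu_{r+j}>0$, multiplication by $\mu_1\cdots\mu_j$ and cancellation give $\mu_{r+1}\cdots\mu_{r+j}\le\theta^{2i}\mu_1\cdots\mu_j$. In all cases, therefore,

$$\varepsilon^{-2}\mu_{k+j+i}\le\varepsilon^{-3}\theta^{2i/j}.$$

The right-hand side is at most $1$ for $i=i_0=\lceil jd/32\rceil$. Each of the first $k+j+i_0$ eigenvalues contributes at most $4\ln(1/\varepsilon)$ to $\Phi_j$. The others contribute at most $\sum_{i\ge1}\theta^{2i/j}\le j$ in total. Hence $\Phi_j\le4(k+3j+jd/32)\ln(1/\varepsilon)$, and the assertion follows from $d\ge100$. □

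We also need the inequality of Brudnyi and Ganzburg [3]. If $\Omega\subset\mathcal R^r$ is a convex body, $\Omega'\subset\Omega$ has positive measure, and $P$ is a real polynomial of degree at most $l$, then

$$\sup_\Omega|P|\le\left(\frac{4r\operatorname{vol}\Omega}{\operatorname{vol}\Omega'}\right)^l\sup_{\Omega'}|P| . \tag{3.9}$$

**Theorem 1** *Let A1–A3 hold and let $L\ge505\gamma\ln(k\kappa)$. Then Algorithm 1 is a span method with storage*

$$m\le C\left(1+\frac{k\ln\kappa}{L}\right).$$

*It uses at most $Ck$ products and keeps at most $Ck^5$ scalars, together with $O(k\log(2n))$ bits describing the sketches. With probability at least $3/4$, it returns a vector satisfying (1.2).*

**Proof** (a) The subspace $V_t$ is spanned by the seeds and one working vector, so $m\le\bar j+1$. The number of products is at most $2\bar jD=O(k)$. Each of the $O(k)$ chain vectors has $O(k)$ sketches of length $O(k^3)$. This proves the bounds on resources.

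(b) Consider round $j$ and suppose that all seeds have norm at most $2$. A computed multiplication by $B$ multiplies norms by at most $1/4$. Summing geometric series in Step 2 and in Horner's scheme, we obtain

$$\|\hat K-K\|\lesssim\varepsilon^5,\qquad\|\hat K_+-AK\|\lesssim\varepsilon^5,\qquad\|H(c)-Kc\|\lesssim\varepsilon^5\|c\| . \tag{3.10}$$

The chain vectors of rounds $1,\ldots,j$ are independent of $S_j$, which has not yet influenced any vector. With conditional probability at least $1-1/(8\bar j)$, the matrix $S_j$ therefore satisfies (2.1) on their span. Assume that it does.

If Step 3 returns a vector $s$, then $\|c\|\le\varepsilon^{-3}$ and $\|b-\hat K_+c\|\le3/8$. By (3.10), $s$ satisfies (1.2).

If the hypothesis of Lemma 2 holds, then (3.4) and (3.10) give a vector $c$ with $\varepsilon^3\|c\|\lesssim\varepsilon$ and $\|b-\hat K_+c\|\le1/6+\varepsilon$. Since $\frac43\cdot\frac16<\frac14$, the test in Step 3 is satisfied.

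(c) Suppose that Step 4 is reached. By (b), the hypothesis of Lemma 2 fails for every $p$, so Lemma 1 applies with $\eta=\varepsilon^{1/2}$. For $y\in\mathcal R^n$ put $W(y)=[y,By,\ldots,B^{d-1}y]$ and

$$\Delta(y)=\det\left(I+\varepsilon^{-2}W(y)^T(I+\varepsilon^{-2}G)^{-1}W(y)\right).$$

This is a polynomial of degree at most $2d$. If $\|y-y'\|\le\varepsilon/2$, then each singular value of $\varepsilon^{-1}(I+\varepsilon^{-2}G)^{-1/2}W(y)$ changes by at most $1$ when $y$ is replaced by $y'$. Since $1+(a+1)^2\le3(1+a^2)$, it follows that

$$\Delta(y)\le3^d\Delta(y'). \tag{3.11}$$

Lemma 1 provides $y$ with $\|y\|_+\le1$ and $\Delta(y/2)^{1/d}\gtrsim\varepsilon^{-1}$. By (3.4), there is $c$ with $\|c\|\le\varepsilon^{-3}$ and $\|y-Kc\|\lesssim\varepsilon^2$. Relations (2.1) and (3.10) give $c^T\Gamma c\le4$. Hence, by (3.11),

$$\max_{\|g\|\le1}\Delta(K\Gamma^{-1/2}g)^{1/d}\gtrsim\varepsilon^{-1}.$$

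By (3.9), the random vector $g$ of Step 4 satisfies $\Delta(K\Gamma^{-1/2}g)^{1/d}\gtrsim\varepsilon^{-1}$ with conditional probability at least $1-1/(8\bar j)$.

For $c=\Gamma^{-1/2}g$ we have $\|c\|\le\varepsilon^{-3}$ and $\|\hat Kc\|\le3/2$. Whatever the errors in Horner's scheme, (3.10) gives $\|z_{j+1}-Kc\|\le\varepsilon/2$ and $\|z_{j+1}\|\le2$. Using (3.11) again, we get $\Delta(z_{j+1})\ge\varepsilon^{-d/2}$. The new seed adds at least $W(z_{j+1})W(z_{j+1})^T$ to $G$, so the matrix determinant lemma yields

$$\Phi_{j+1}-\Phi_j\ge\ln\Delta(z_{j+1})\ge\frac d2\ln(1/\varepsilon). \tag{3.12}$$

(d) The exceptional events of all rounds have total probability at most $1/4$. Outside them, any returned vector satisfies (1.2). If no vector is returned, then (3.12) holds $\bar j$ times, and Lemma 3 gives $\bar jd/2\le4k+(\bar j+1)d/4$. This means $\bar j\le16k/d+1$, contrary to the definition of $\bar j$. □

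## 4 Lower bound for span methods

We choose the errors so that the method behaves as if each eigenvalue of $A$ were spread over a tiny circle. This combines the clusters of [7], a geometric spacing like that of [13], and the resisting oracle technique of [16]. The dimension can stay small because directions that the method has forgotten are reused.

**Lemma 4** *Let $\kappa\ge8$, $0<u\le1/\kappa$, and let $k,m\ge1$ satisfy $M=k\ln\kappa/(mL)\ge1152$. There is a nonempty set $\Sigma$ of at most $k/(8m)$ complex numbers, with moduli in $[\kappa^{-1/2},1]$, such that every nonzero polynomial $r$ satisfies*

$$\max_{|z|\le\kappa^{-1/2}}|r(z)|\le\kappa^{\,4\exp(-\sqrt M/34)\deg r}\max_{\operatorname{dist}(z,\Sigma)\le u/4}|r(z)| .$$

**Proof** (a) Put $N_0=k/(8m)\ge144$ and $\lambda=\frac12\ln\kappa>1$, and define

$$q=\left\lceil\sqrt{2N_0/\lambda}\,\right\rceil,\qquad\ell=\lfloor N_0/q\rfloor,\qquad h=q\lambda/\ell,\qquad\nu=\tfrac12\sqrt{h/(L+16)} .$$

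Then $N_0/2\le q\ell\le N_0$ and $h\ge2$. If $q=1$, then $h\le L$, and if $q\ge2$, then $h\le16$. Hence $\nu\le1/2$. Since $L+16\le9L$,

$$(\nu\ell)^2=\frac{q\ell\lambda}{4(L+16)}\ge\frac M{1152}\ge1 . \tag{4.1}$$

Put $a_j=e^{-jh}$ and $\omega_j=\nu(1-\nu)^j$ for $j\ge0$. Let $\Sigma$ consist of all $q$-th roots of $a_0,\ldots,a_{\ell-1}$.

(b) Let $\eta=u/8$, and let $|w-a_i|=\eta a_i$ for some $i<\ell$. The quantity $\ln|1-w/a_j|$ equals $\ln\eta$ for $j=i$. It is at least $(j-i-1)h$ for $j>i$, and at least $-4^{j-i+1}$ for $j<i$. Using $\omega_j\le2^{i-j}\omega_i$ for $j<i$, we obtain

$$\sum_{j\ge0}\omega_j\ln|1-w/a_j|\ge\omega_i\left(\frac{h(1-\nu)^2}{\nu^2}-\ln\frac1\eta-4\right)\ge0 .$$

The terms with $j\ge\ell$ have sum at most

$$\sum_{j\ge\ell}\omega_j(j+1)h=(1-\nu)^\ell(\ell+1/\nu)h\le\beta,\qquad\text{where }\beta=2\ell h(1-\nu)^\ell .$$

Thus the function

$$U(w)=\beta+\sum_{j<\ell}\omega_j\ln|1-w/a_j|$$

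is nonnegative on all the circles $|w-a_i|=\eta a_i$, $i<\ell$. For $|w|\le e^{-\ell h}$ we have $U(w)\le\beta+\sum_{j<\ell}\omega_j|w|/a_j\le\beta+\omega_{\ell-1}\le2\beta$.

(c) Let $\mathcal E$ be the set of $z$ with $|z^q-a_i|\le\eta a_i$ for some $i<\ell$. Its points lie within $2\eta=u/4$ of $\Sigma$. We may assume $\deg r\ge1$. The function

$$\ln|r(z)|-\frac{2\deg r}{q}\,U(z^q)$$

is subharmonic outside $\mathcal E$. It tends to $-\infty$ at infinity, since $\sum_{j<\ell}\omega_j>1/2$ by (4.1). By the maximum principle, it is at most $\max_{\mathcal E}\ln|r|$ outside $\mathcal E$.

If $|z|\le\kappa^{-1/2}$, then $|z^q|\le e^{-\ell h}$, so $z\notin\mathcal E$ and $U(z^q)\le2\beta$. Finally, (4.1) gives $\beta/q=(1-\nu)^\ell\ln\kappa\le e^{-\sqrt M/34}\ln\kappa$. □

**Theorem 2** *Let $\kappa\ge8$, $0<u\le1/\kappa$, $n\ge k$ and $M=k\ln\kappa/(mL)\ge1152$. There are a real normal matrix $A$ of order $n$, satisfying A1 and $\operatorname{rank}(A-I)\le k$, a vector $b\ne0$, and a rule for choosing errors satisfying A3, with the following property. If a span method with storage $m$ obtains (1.2) after $t$ products, then*

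$$t+1\ge\frac k{32}\exp\left(\frac{\sqrt M}{34}\right).$$

*This holds for every outcome of the method's random choices.*

**Proof** (a) Take $\Sigma$ from Lemma 4 and let $N$ be its cardinality. Let $A_1$ be $\kappa^{-1}$ times the cyclic shift of order $k_0=\lfloor k/2\rfloor$. Let $A$ be the direct sum of $A_1$, of the multiplications by $\zeta\in\Sigma$ on copies of $\mathbb C^{m+1}=\mathcal R^{2m+2}$, and of an identity matrix. The blocks other than the identity have total order at most $k/2+4mN\le k$. Thus $A$ has the stated properties.

For $\zeta\in\Sigma$, let $\|p\|_\zeta$ be the root mean square of a polynomial $p$ on the circle $|z-\zeta|=u/2$. We maintain two objects:

- a space $\mathcal P_t$ of real polynomials of degree at most $t$, which contains $1$ and has dimension at most $m$;
- for each $\zeta\in\Sigma$, a complex-linear isometry $\iota_\zeta$ from the complex span of $\mathcal P_t$, with the norm $\|\cdot\|_\zeta$, into $\mathbb C^{m+1}$.

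They will satisfy $V_t=R\mathcal P_t$, where $R$ is the injective map

$$Rp=\left(p(A_1)e_1,\ (N^{-1/2}\iota_\zeta p)_{\zeta\in\Sigma},\ 0\right).$$

Initially $\mathcal P_0$ consists of the constants, $\iota_\zeta1$ is the first unit vector, and $b=R1$. Then $\|b\|=\sqrt2$.

Suppose that the method selects $v_t=Rp$. The space $\mathcal P_t+\mathrm{span}\{zp\}$ has dimension at most $m+1$, so each $\iota_\zeta$ extends isometrically to its complex span. We return $w_t=R(zp)$. This satisfies A3, because

$$\|w_t-Av_t\|^2=\frac1N\sum_{\zeta\in\Sigma}\|(z-\zeta)p\|_\zeta^2\le\frac{u^2}4\|v_t\|^2 .$$

After the method has selected $V_{t+1}$, we take its preimage as $\mathcal P_{t+1}$ and restrict the isometries accordingly.

(b) Suppose that $s=Rp\in V_t$ satisfies (1.2). Put $r=1-zp$, a polynomial of degree at most $t+1$ with $r(0)=1$. Then

$$\|r(A_1)e_1\|^2+\frac1N\sum_{\zeta\in\Sigma}\|1-\zeta p\|_\zeta^2\le\frac12 . \tag{4.2}$$

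Hence $\|1-\zeta p\|_\zeta\le\sqrt N$ and $\|p\|_\zeta\le2\sqrt{N\kappa}$, so that $\|r\|_\zeta\le\sqrt N+(u/2)\|p\|_\zeta\le2\sqrt N$. The Cauchy–Schwarz inequality for the Taylor series at $\zeta$ gives $|r(z)|\le4\sqrt k$ whenever $|z-\zeta|\le u/4$. By Lemma 4 and Cauchy's estimate, the coefficients of $r$ satisfy

$$|r_i|\le4\sqrt k\,\kappa^{\chi+i/2},\qquad\text{where }\chi=4(t+1)e^{-\sqrt M/34}.$$

The first component of $r(A_1)e_1$ is $1+\sum_{i\ge1}r_{ik_0}\kappa^{-ik_0}$. By (4.2), its modulus is at most $1/\sqrt2$. Therefore

$$\frac14\le\sum_{i\ge1}|r_{ik_0}|\kappa^{-ik_0}\le8\sqrt k\,\kappa^{\chi-k_0/2}.$$

Since $k\ge M\ge1152$, we obtain $\chi\ge k_0/2-\ln(32\sqrt k)/\ln\kappa\ge k/8$. □

Together, Theorems 1 and 2 determine the required storage.

**Theorem 3** *Let $\kappa\ge8$, $n\ge k\ge1$ and $L\ge505\gamma\ln(k\kappa)$. Let $a\ge2$ be at least the constant $C$ of Theorem 1. Denote by $m^\star$ the least storage of a span method that, for all problems and errors satisfying A1–A3, obtains (1.2) within $ak$ products with probability at least $3/4$. Then*

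$$\max\left\{1,\ \frac1{(34\ln(64a))^2}\,\frac{k\ln\kappa}{L}\right\}\le m^\star\le C\left(1+\frac{k\ln\kappa}L\right).$$

**Proof** The upper bound is Theorem 1. For the lower bound, put $M=k\ln\kappa/(m^\star L)$. Either $M<1152$, or Theorem 2 gives $2ak\ge(k/32)e^{\sqrt M/34}$. In both cases $\sqrt M\le34\ln(64a)$. □

## 5 Descent methods

We return to the nonlinear system, with a starting point $x_1$ and $f_i=f(x_i)$. Suppose that $\|J(x)-J(y)\|\le\Lambda\|x-y\|$ on $\mathcal R^n$, where $\Lambda>0$. Suppose also that, for some $\bar J>0$, the matrix $J(x)/\bar J$ satisfies A1 and A2 whenever $\|f(x)\|\le\|f_1\|$. Function values are exact, and the step $\delta$ in (1.1) is fixed. After division by $\bar J$, formula (1.1) then satisfies A3 with $u=\Lambda\delta/(2\bar J)$.

**Algorithm 2**

**Step 1: Direction determination.** If $f_i=0$, stop. Otherwise apply Algorithm 1 to $A=J(x_i)/\bar J$ and $b=-f_i/\|f_i\|$. Accept its result $s$ if $\|s\|\le2\kappa$ and a computed product $w$ of $A$ with $s$ satisfies $\|b-w\|\le5/8$. Repeat with new random numbers until a result is accepted, and set $s_i:=\|f_i\|s/\bar J$.

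**Step 2: Backtracking.** Let $\alpha_i$ be the first of $1,1/2,1/4,\ldots$ such that $\|f(x_i+\alpha_is_i)\|\le(1-\alpha_i/8)\|f_i\|$. Set $x_{i+1}:=x_i+\alpha_is_i$, $i:=i+1$, and go to Step 1.

The line search argument below is the standard one of [5] and [12]. Theorem 1 supplies what that argument assumes: a direction with a small true linear residual.

**Theorem 4** *Let the assumptions of this section hold, with $\ln(1/u)\ge505\gamma\ln(k\kappa)$, and put $h_i=\Lambda\kappa^2\|f_i\|/\bar J^2$. With probability one, Algorithm 2 reaches or converges to a zero of $f$. For $0<\tau\le1/2$, it obtains $\|f_i\|\le\tau\|f_1\|$ within $O(h_1+\ln(1/\tau))$ iterations. Each iteration takes an expected number $O(k+\ln(2+h_1))$ of function evaluations and stores $O(1+k\ln\kappa/\ln(1/u))$ vectors of length $n$.*

**Proof** Since $2\kappa u\le1/8$, every result satisfying (1.2) is accepted, and every accepted result satisfies $\|b-As\|\le3/4$. By Theorem 1, the expected number of runs in Step 1 is at most $4/3$. We have $\|J(x_i)s_i+f_i\|\le\frac34\|f_i\|$ and $\|s_i\|\le2\kappa\|f_i\|/\bar J$. Hence, for $0\le\alpha\le1$,

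$$\|f(x_i+\alpha s_i)\|\le\left(1-\frac\alpha4+2\alpha^2h_i\right)\|f_i\| .$$

The test in Step 2 thus holds whenever $\alpha\le\min\{1,1/(16h_i)\}$. It follows that $\alpha_i\ge\min\{1,1/(32h_i)\}$ and

$$h_{i+1}\le h_i-\min\{h_i/8,\,1/256\}.$$

This gives the stated counts. It also gives $\sum_i\|s_i\|<\infty$, so the points $x_i$ converge to a zero of $f$. □

We close with several conclusions on the scope of these results.

1) For span methods with $O(k)$ products, stored vectors and accurate digits are interchangeable in the range of Theorem 3. A bounded number of vectors suffices exactly when $L=\Omega(k\ln\kappa)$. Allowing any fixed polynomial number of products lowers the required storage by at most a factor $O(\ln^2k)$, by Theorem 2.

2) If the word length is proportional to $L$, the optimal storage amounts to $\Theta(n(k\ln\kappa+L))$ bits for the long vectors. For $L\le k\ln\kappa$, this does not depend on how the bits are divided between vectors and digits. Algorithm 1 should therefore not be expected to use much less memory than GMRES with a basis kept in low precision [1].

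3) The constants are large, and the scalar workspace is negligible only when $n$ is much larger than $k^5$. We have made no computational experiments and claim no practical efficiency.

4) Theorem 2 concerns worst-case errors, which may differ when a product is repeated. It does not apply to methods that introduce coordinate or random directions from outside the span, such as the discrete Newton method.

5) We have not determined the least storage when the number of products is unlimited. Nor have we extended Theorem 1 to a cluster of constant relative radius in A2.
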